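\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\im}{im}

\title{\LARGE \bf
A Short Proof of the Data Informativity Condition\\ for Sparse Observability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short proof of a theorem of Shinohara, Johansson, and Sandberg on autonomous linear systems.
The theorem decides whether noiseless state and output data certify sparse observability when a fixed set of at most $\ell$ sensors is poisoned.
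We fix a candidate unobservable mode and regard it as one additional data sample.
The search for a model then becomes a linear system that splits into one problem per sensor, and solving it proves both directions at once.
The same argument shows that the rank hypothesis of the theorem is necessary, and the condition for attack-free data is the case $\ell=0$.
We also note that the spectral condition used for polynomial-time computation holds automatically when the state data have full row rank and come from one trajectory.
\end{abstract}

\section{Introduction}
\label{section:introduction}
The number of sensor attacks that a linear system can tolerate is governed by its sparse observability \cite{Fawzi,Shoukry}.
For a known model, the paper \cite{Mao} determines the complexity of checking this property.
For an unknown model, the informativity framework of \cite{vanWaarde} asks whether a property is shared by all models that explain the data, and the paper \cite{Eising} answers this question for observability under noise.
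More recent work studies the effect of data poisoning on informativity for observability \cite{Takaki} and on data-driven control \cite{DeePC}.

The work closest to ours is that of Shinohara, Johansson, and Sandberg \cite{SJS}, who characterize informativity for sparse observability.
Their main result, \cite[Theorem 2]{SJS}, concerns poisoned data.
Its proof, the only earlier one that we know of, has two parts.
Necessity is shown by building an output matrix and an attack matrix and verifying that they explain the data.
Sufficiency is shown by estimating supports for an arbitrary explanation.
Attack-free data are treated by a separate argument \cite[Theorem 1]{SJS}, which uses a rank lemma stated without proof \cite[Lemma 1]{SJS}.

This paper obtains all three statements from one system of linear equations.
The contributions are the following:
\begin{enumerate}
\item We prove \cite[Theorem 2]{SJS} by a single chain of equivalences, using only the Popov--Belevitch--Hautus (PBH) test. Its rank hypothesis becomes part of the necessary and sufficient condition.
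\item We recover \cite[Lemma 1 and Theorem 1]{SJS} by setting the number of attacks to zero.
\item For full-row-rank state data from one trajectory, we show that the spectral assumption of \cite[Propositions 2 and 3]{SJS} is redundant.
\end{enumerate}

Section~\ref{section:problem} fixes the setting, and Section~\ref{section:poisoned} contains the main proof.
Section~\ref{section:attack-free} specializes the result to attack-free data.
An example and closing remarks follow in Sections~\ref{section:example} and~\ref{section:conclusion}.

\subsubsection*{Notation}
The sensors are indexed by $\cP\triangleq\{1,\ldots,p\}$, and $\Gamma^\complement\triangleq\cP\setminus\Gamma$.
For a matrix $M$, we write $M_i$ for its $i$th row, $M_\Gamma$ for its rows indexed by $\Gamma$, $\im M$ for its column space, $M^\dagger$ for its pseudoinverse, and $\sigma(M)$ for its spectrum.
Vertical stacking is written $[M;N]$.
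The set $\supp(x)$ indexes the nonzero entries of $x$, and $\|x\|_0\triangleq|\supp(x)|$.
Models and data are real.
Eigenvectors are nonzero and may be complex.

\section{Problem Formulation}
\label{section:problem}
This section recalls the setting of \cite{SJS} and the one classical fact that the proof uses.

\subsection{System Model}
Consider the system
\begin{align}
\label{eq:system}
x(k+1)=\bar Ax(k),\qquad y(k)=\bar Cx(k)+a(k),
\end{align}
with unknown $\bar A\in\R^{n\times n}$ and $\bar C\in\R^{p\times n}$.
The attack $a(k)$ vanishes outside a fixed unknown set $\Gamma^*\subseteq\cP$ and is otherwise arbitrary.
An integer bound $\ell\geq|\Gamma^*|$ is known.

\subsection{Data Model}
The recorded states and outputs, denoted by $(X,Y)$, are arranged as
\begin{align*}
X^-&\triangleq[\,x(0)~\cdots~x(T-1)\,],\quad X^+\triangleq[\,x(1)~\cdots~x(T)\,],\\
Y&\triangleq[\,y(0)~\cdots~y(T-1)\,].
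\end{align*}
They satisfy
\begin{align}
\label{eq:data}
\bar AX^-=X^+,\qquad \bar C_iX^-=Y_i\quad(i\notin\Gamma^*).
\end{align}
The models that explain the data form the set
\begin{align*}
\Sigma\triangleq\{(A,C):{}&AX^-=X^+,\\
&C_iX^-=Y_i\text{ for all but at most }\ell\text{ indices }i\},
\end{align*}
which contains $(\bar A,\bar C)$.
The sensors whose records fit no model are collected in
\begin{align*}
\A\triangleq\{i\in\cP: Y_i\text{ is not in the row space of }X^-\}.
\end{align*}
In \cite{SJS}, the same set is defined by $Y_i(I-\Pi)\neq0$, where $\Pi=(X^-)^\dagger X^-$ is the orthogonal projector onto that row space.

By (\ref{eq:data}), we have $\A\subseteq\Gamma^*$, so $|\A|\leq\ell$.
Conversely, any $Y$ with $|\A|\leq\ell$ satisfies the second part of (\ref{eq:data}) for $\Gamma^*=\A$ and some $\bar C$.
The hypothesis $|\A|\leq\ell$ of \cite[Theorem 2]{SJS} is therefore built into the data model.

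\subsection{Sparse Observability}
Throughout, $\varrho\in\{0,\ldots,p\}$.

\begin{definition}[{\cite{Shoukry}}]
A pair $(A,C)$ is \textit{$\varrho$-sparse observable} if $(A,C_{\Delta^\complement})$ is observable for every $\Delta\subseteq\cP$ with $|\Delta|\leq\varrho$.
\end{definition}

Requiring this only for $|\Delta|=\varrho$, as in \cite{Shoukry,SJS}, gives the same notion, because deleting sensors cannot restore observability.

\begin{definition}[{\cite{SJS}}]
The data are \textit{informative for $\varrho$-sparse observability} if $\Sigma$ is nonempty and consists of $\varrho$-sparse observable pairs.
The largest such $\varrho$, if there is one, is denoted by $\varrho^{\max}$.
\end{definition}

The PBH test \cite{Hautus} states that \emph{$(A,C)$ is unobservable if and only if $Cv=0$ for some eigenvector $v$ of $A$}.
Indeed, such a $v$ lies in the unobservable subspace $\bigcap_{k\geq0}\ker CA^k\subseteq\bC^n$.
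Conversely, this subspace is $A$-invariant, so it contains an eigenvector whenever it is nonzero.

\subsection{Problem of Interest}
We want to decide informativity from $(X,Y)$ and $\ell$.
Informativity fails when some model in $\Sigma$ has a mode that too few sensors see.
In \cite{SJS}, the model is chosen first and its modes are examined afterward.
We choose the mode first, which leaves only linear equations for the model.

\section{Informativity of Poisoned Data}
\label{section:poisoned}
We first prove the informativity condition and then discuss the cost of evaluating it.

\subsection{Necessary and Sufficient Condition}
The following is \cite[Theorem 2]{SJS}, with the hypothesis $\rank X^-=n$ moved into the condition.

\begin{theorem}
\label{theorem:main}
Data $(X,Y)$ satisfying (\ref{eq:data}) with $|\Gamma^*|\leq\ell$ are informative for $\varrho$-sparse observability if and only if $\rank X^-=n$ and
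\begin{align}
\label{eq:condition}
\min_{\Gamma\supseteq\A,\,|\Gamma|\leq\ell}\left\|Y_{\Gamma^\complement}z\right\|_0>\varrho,\qquad z\triangleq(X^-)^\dagger v,
\end{align}
for every eigenvector $v$ of $X^+(X^-)^\dagger$.
\end{theorem}
\begin{proof}
By the PBH test, informativity fails if and only if, for some $\lambda\in\bC$, $v\in\bC^n\setminus\{0\}$, and $\Gamma,\Delta\subseteq\cP$ with $|\Gamma|\leq\ell$ and $|\Delta|\leq\varrho$, there is a real solution $(A,C)$ of
\begin{align}
AX^-&=X^+, & Av&=\lambda v, \label{eq:A}\\
C_iX^-&=Y_i~~(i\notin\Gamma), & C_iv&=0~~(i\notin\Delta). \label{eq:C}
\end{align}

If $\rank X^-<n$, let $A,C$ agree with $\bar A,\bar C$ on $\im X^-$ and vanish on a complementary subspace.
This is a solution for any $v\neq0$ in that subspace, with $\lambda=0$, $\Gamma=\Gamma^*$, and $\Delta=\emptyset$.

If $\rank X^-=n$, then $v=X^-z$, and (\ref{eq:A}) says that $A=\bar A=X^+(X^-)^\dagger$ has the eigenpair $(\lambda,v)$.
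The system (\ref{eq:C}) splits by rows.
For $i\in\Gamma$, the zero row solves it.
For $i\notin\Gamma$, the first equation is solvable if and only if $i\notin\A$, and it forces $C_iv=Y_iz$.
Thus (\ref{eq:C}) is solvable if and only if
\begin{align*}
\Gamma\supseteq\A\quad\text{and}\quad\Delta\supseteq\supp(Yz)\setminus\Gamma .
\end{align*}
Such sets with $|\Gamma|\leq\ell$ and $|\Delta|\leq\varrho$ exist if and only if (\ref{eq:condition}) fails.
\end{proof}

The right-hand equations in (\ref{eq:A}) and (\ref{eq:C}) describe one additional sample, with state $v$, successor $\lambda v$, and output $0$.
The sensors in $\Gamma$ are excused from the recorded samples, and those in $\Delta$ from the additional one.
Since the rows of $C$ do not interact, each sensor is settled by itself.

Two ingredients come from the proof in \cite{SJS}: the zero rows on $\Gamma$ and the identity $C_iv=Y_iz$.
Changing a model in directions that the data do not constrain is also a familiar device; see the proof of \cite[Theorem 8]{vanWaarde}.
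The simplification lies in choosing $v$, $\Gamma$, and $\Delta$ before the model, which makes each step reversible.
As a result, there is no attack matrix to construct and verify, no calculation with $\Pi$, and no second argument for the converse.
The characterizations of sparse observability in \cite[Proposition 1]{SJS} are not needed either.

\subsection{Complexity and Polynomial-Time Computation}
Let $\rank X^-=n$ and put $W(v)\triangleq\A\cup\supp(Yz)$.
For $\Gamma\supseteq\A$, we have $\|Y_{\Gamma^\complement}z\|_0=|W(v)\setminus\Gamma|$.
Since $\A\subseteq W(v)$ and $|\A|\leq\ell$, the minimum in (\ref{eq:condition}) equals $\max\{0,|W(v)|-\ell\}$.
This gives the formula evaluated in \cite[Algorithm 3]{SJS}:
\begin{align}
\label{eq:index}
\varrho^{\max}=\min_{v}|W(v)|-\ell-1,
\end{align}
where $v$ ranges over the eigenvectors of $\bar A$.
A negative right-hand side means that the data are informative for no $\varrho$.

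The polynomial-time algorithms in \cite{SJS} assume that every eigenspace is one-dimensional.
For the data model of Section~\ref{section:problem}, this follows from the classical PBH argument for the single-input pair $(\bar A,x(0))$.

\begin{proposition}
\label{proposition:cyclic}
If $X^-$ comes from one trajectory of (\ref{eq:system}) and $\rank X^-=n$, then every eigenvalue of $\bar A=X^+(X^-)^\dagger$ has geometric multiplicity one.
\end{proposition}
\begin{proof}
Otherwise, the left eigenspace of some eigenvalue $\lambda$ has dimension at least two, so it contains a row $w\neq0$ with $wx(0)=0$.
Then $wx(k)=\lambda^kwx(0)=0$ for all $k\geq1$.
Hence $wX^-=0$, contradicting $\rank X^-=n$.
\end{proof}

Scaling $v$ does not change $W(v)$, so for such data the minimum in (\ref{eq:index}) involves at most $n$ vectors.
Evaluating it takes one computation of the eigenvectors of $\bar A$ and polynomially many arithmetic operations and exact zero tests.
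In particular, the hard instances of \cite{Mao}, which have larger eigenspaces, do not arise from one full-rank trajectory.
Larger eigenspaces can occur when several trajectories are concatenated.
Theorem~\ref{theorem:main} and (\ref{eq:index}) remain valid in that case, since their proofs use only (\ref{eq:data}).

\section{Informativity of Attack-Free Data}
\label{section:attack-free}
Data known to be attack-free correspond to $\ell=0$ and $Y=\widetilde Y\triangleq\bar CX^-$.
The necessity of $\rank X^-=n$ in Theorem~\ref{theorem:main} is then \cite[Lemma 1]{SJS}.
It remains to put the condition in the form of \cite[Theorem 1]{SJS}.

\begin{corollary}
\label{corollary:attack-free}
Let $\ell=0$.
The data $(X,\widetilde Y)$ are informative for $\varrho$-sparse observability if and only if
\begin{align}
\label{eq:rank}
\rank\begin{bmatrix}X^+-\lambda X^-\\ \widetilde Y_\I\end{bmatrix}=n
\end{align}
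for all $\lambda\in\sigma(X^+(X^-)^\dagger)$ and all $\I\subseteq\cP$ with $|\I|=p-\varrho$.
\end{corollary}
\begin{proof}
The matrix in (\ref{eq:rank}) equals $[\bar A-\lambda I;\bar C_\I]X^-$.
If $\rank X^-<n$, then (\ref{eq:rank}) fails, and so does informativity by Theorem~\ref{theorem:main}.
Otherwise, (\ref{eq:rank}) fails for some $\lambda$ and $\I$ exactly when $\bar Cv=\widetilde Yz$ has at least $p-\varrho$ zero entries for some eigenvector $v$ of $\bar A$.
This is the failure of (\ref{eq:condition}) with $\ell=0$.
\end{proof}

\section{Numerical Example}
\label{section:example}
We apply the argument to the sampled pendulum of \cite{SJS}, for which
\begin{align*}
\bar A=\begin{bmatrix}0.9878&0.0498\\-0.4880&0.9878\end{bmatrix},\qquad
\bar C=\begin{bmatrix}1&0\\1&1\\0&1\end{bmatrix}.
\end{align*}
The eigenvalues are nonreal, with eigenvectors $v=[1;\pm j\omega]$, where $\omega=\sqrt{0.4880/0.0498}\approx3.13$.
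Take $x(0)\neq0$ and $T\geq3$.
Then $x(0)$ and $x(1)$ span $\R^2$, so $\rank X^-=2$.

For attack-free data and $\ell=0$, we have $Yz=[1;1\pm j\omega;\pm j\omega]$, and (\ref{eq:index}) gives $\varrho^{\max}=2$.

Next, let $\ell=1$ and suppose that the attack sets the second output to zero.
Then $\A=\emptyset$ and $Yz=[1;0;\pm j\omega]$, so $\varrho^{\max}=0$.
To see why $\varrho=1$ fails, solve (\ref{eq:C}) row by row with $\Gamma=\{1\}$ and $\Delta=\{3\}$.
The result is $C=[0~0;0~0;0~1]$, the spurious model exhibited in \cite{SJS}.

Finally, let $\ell=1$ and suppose that the attack adds the constant $1$ to the second output.
A row $c$ with $cx(k)=1$ for $k=0,1,2$ would satisfy $c(\bar A-I)=0$, which is impossible because $1\notin\sigma(\bar A)$.
Hence $\A=\{2\}$, $W(v)=\{1,2,3\}$, and $\varrho^{\max}=1$.
Here the attack exposes itself and exhausts the bound $\ell$, so the other two sensors can be trusted.

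\section{Conclusion}
\label{section:conclusion}
Treating an unobservable mode as an additional sample reduces the informativity theorem of \cite{SJS} to a linear system that is solved one sensor at a time.
This one argument gives the condition for poisoned data, the necessity of full row rank, and the condition for attack-free data.

The proof relies on exact state measurements and on the absence of constraints linking different rows of $C$.
Noisy data and input/output data are outside its scope.

\end{document}
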